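# Geometric Convergence of the EM Algorithm for Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov random fields are the spatial counterpart of hidden Markov models, and are commonly fitted by the EM algorithm. Guarantees for EM on a chain, where it is known as the Baum-Welch algorithm, rest on the fact that the posterior forgets distant observations exponentially fast. In two or more dimensions, a mixing hidden field need not have a mixing posterior. We prove convergence of EM without any control of posterior correlations. The hidden field may be any finite-range Gibbs field with strong spatial mixing, in any dimension and with any number of states. The outputs are Gaussian with distinct means, and no minimum separation is required. For every noise level outside a locally finite set, EM converges geometrically to within $O_P(n^{-1/2})$ of the truth, from a ball whose radius does not depend on the number $n$ of sites. Outside a countable set of noise levels, the contraction factor can be taken arbitrarily close to the fraction of missing information, and $O(\log n)$ iterations give an efficient estimator. The results cover the planar hidden Potts model at every temperature above the critical one. The main tool is a quadratic expansion of the likelihood on a neighborhood of fixed size.

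## 1 Introduction

A hidden Markov random field consists of unobserved labels that interact locally on a lattice, together with one noisy measurement of each label. Such models have been central to image analysis since the work of Geman and Geman [13] and Besag [5]. Their parameters are typically fitted by the EM algorithm [10] or an approximation to it, notably in the segmentation of medical images [8, 28]. The likelihood is not concave, so it is natural to ask whether EM improves a reasonable initial estimate or stalls at a nearby local optimum.

On a one-dimensional lattice, this question was studied by Yang, Balakrishnan and Wainwright [27]. They distinguish two possible landscapes. In the unfavorable one, local optima occur at many distances from the truth. In the favorable one, all the optima in a ball of fixed radius lie within statistical error of the truth, and EM reaches them at a geometric rate. They give sufficient conditions for the favorable landscape, and verify them for a symmetric two-state Gaussian model with well-separated means.

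Their analysis uses a special property of chains: the posterior law of a label depends exponentially weakly on distant observations, whatever those observations are. On a lattice, the posterior is a Gibbs measure in a random external field. Rebeschini and van Handel [21] showed that conditioning can create a phase transition even when the hidden field mixes well. Their example exploits a symmetry of the observations, but it rules out a general transfer of mixing to the posterior. This paper establishes the favorable landscape without such a transfer.

### 1.1 Related work and our contributions

For independent data, local guarantees for EM were developed in [3], and global ones for two Gaussian components in [25, 26]. For the two-state chain, minimax rates were later studied using spectral estimators [14, 30]. The classical proofs of asymptotic normality for hidden Markov models [6, 12] also rely on forgetting.

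Much less is known for fields. Comets and Gidas [9] proved consistency of maximum likelihood. Lee, Mukherjee and Mukherjee [16] developed an efficiency theory for two components with mean-field Ising labels and known interaction, and point out that their method does not cover lattices. Decay of posterior correlations is available in perturbative regimes (e.g., [29]), and for the ferromagnetic Ising model above its critical temperature through a correlation inequality [11]. Neither approach covers the whole disordered phase of a Potts model. We know of no earlier guarantee for EM under a mixing assumption on a general hidden field alone.

Theorem 1 bounds the Kullback-Leibler divergence between two quadratic forms, on a ball whose radius is independent of $n$. The two forms agree at all but countably many noise levels, and contraction of the population EM operator follows. Theorem 2 gives the corresponding result for the sample updates. The fixed radius is the essential point. Local asymptotic normality, whose preservation under loss of information was studied by Le Cam and Yang [15], concerns a radius of order $n^{-1/2}$ and does not exclude local optima at larger distances.

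The main difficulty is the upper bound on the divergence. We construct a direction in which the hidden model can move while the law of the data barely changes, and we follow it for a distance independent of $n$. Two observations make this possible.

- Data from the perturbed model can be simulated exactly from slightly less noisy data from the true model. Hence the Fisher information stays small along the whole path.
- Adding a little more noise along the path converts this bound into a bound on the divergence.

Several ingredients have precedents. The second step is a heat-flow interpolation in the spirit of [2, 7], based on the relative de Bruijn identity [24]. Perturbing the amount of observation, at the price of exceptional values, is familiar from Bayesian inference on graphs [19]. Our block scores resemble those of split-data likelihoods [22], and the use of convexity to obtain uniform estimates follows [20].

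Section 2 describes the model and the algorithm. Section 3 states the general results, and Section 4 applies them to the Potts model. Section 5 contains the main proofs, and the appendices supply auxiliary estimates.

## 2 Background and problem set-up

### 2.1 Notation and assumptions

The labels $Z_v$, $v\in\mathbb Z^D$, take values in $[s]=\{1,\dots,s\}$. Let $U_0$ be a vector-valued function of finitely many labels, and let $U_v$ be its translate by $v$. For a finite set $V$ and a configuration $\xi$ outside it, define
$$
\pi^\xi_{V,\beta}(z_V)\propto\exp\Big(\sum_v\langle\beta,U_v(z_V,\xi)\rangle\Big),
$$
where the sum is over the terms that involve $V$. The parameter $\beta$ ranges over a compact convex set $\Omega_\beta$, with the true value $\beta^*$ in its interior.

Partition $\mathbb Z^D$ into cubic *cells* of side $a$, where $a$ exceeds the diameter of the support of $U_0$. A set is *regular* if it is a finite union of cells. We assume **strong spatial mixing**: for some choice of $a$ and constants $C,c>0$,
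$$
\big\|\pi^\xi_{V,\beta}(Z_B\in\cdot)-\pi^{\xi'}_{V,\beta}(Z_B\in\cdot)\big\|_{\rm TV}\le C|B|e^{-c\,{\rm dist}(w,B)}. \tag{1}
$$
This is required for all $\beta$ in a neighborhood of $\Omega_\beta$, all regular $V$, all $B\subset V$, and all $\xi,\xi'$ that differ only at the site $w$.

Under (1), there is a unique Gibbs measure $\pi_\beta$ on $\mathbb Z^D$, and it is stationary. It is a standard consequence of (1), proved in [17, 23], that every function $F$ of finitely many labels satisfies the Poincaré inequality
$$
{\rm var}_{\pi_{\beta^*}}(F)\le C\sum_v\mathbb E\max_{j\in[s]}\big(F(Z^{v\to j})-F(Z)\big)^2, \tag{2}
$$
where $Z^{v\to j}$ is $Z$ with its label at $v$ replaced by $j$. We also assume that the parameterization is not redundant, meaning that
$$
J_0(\beta):=\sum_v{\rm cov}_\beta(U_0,U_v)\succ0\qquad\text{for }\beta\in\Omega_\beta .
$$

We observe the stationary field in a regular cube $\Lambda$ of side $L$, containing $n=L^D$ sites, through
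$$
X_v=\mu_{Z_v}+\sigma W_v,\qquad v\in\Lambda .
$$
The $W_v$ are standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $Z$. The noise level $\sigma>0$ is known. The unknown parameter is $\theta=(\beta,\mu_1,\dots,\mu_s)\in\Omega:=\Omega_\beta\times\mathbb R^{sd}$. Our only assumption on the true means $\mu_j^*$ is that they are **distinct**.

*A simple example.* When $D=1$, condition (1) always holds, and the model includes stationary Gaussian hidden Markov models with positive transition probabilities. In any dimension, (1) holds under Dobrushin's uniqueness condition.

We write $p^\sigma_\theta$ for the density of $X$, and set
$$
\ell_n(\theta)=\tfrac1n\log p_\theta^\sigma(X),\qquad S_n=n\nabla\ell_n(\theta^*),\qquad K_n^\sigma(\theta)={\rm KL}(p^\sigma_{\theta^*}\,\|\,p^\sigma_\theta).
$$
Expectations are under $\theta^*$ unless indicated otherwise. The Euclidean norm is $|\cdot|$, and $\mathbb B(r)$ is the closed ball of radius $r$ around $\theta^*$. Constants may depend on the model and on the noise levels under consideration, but never on $n$.

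### 2.2 EM updates

The E-step and the M-step are
$$
Q_n(\theta\mid\theta')=\tfrac1n\mathbb E_{\theta'}\big[\log p_\theta^\sigma(Z_\Lambda,X)\mid X\big],\qquad M_n(\theta')=\arg\max_{\theta\in\Omega}Q_n(\theta\mid\theta').
$$
The algorithm iterates $\theta^{t+1}=M_n(\theta^t)$. The complete likelihood uses the marginal of $\pi_\beta$ on $\Lambda$, so for $D=1$ this is the Baum-Welch algorithm for a stationary chain. The population operator $\overline M_n$ is defined in the same way from $\overline Q_n=\mathbb EQ_n$.

Let $w_j=\pi_{\beta^*}(Z_0=j)$, which is positive. The complete-data information per site is
$$
J={\rm diag}\big(J_0(\beta^*),\ w_1\sigma^{-2}{\rm Id},\ \dots,\ w_s\sigma^{-2}{\rm Id}\big).
$$
We measure contraction in the norm $\|u\|_J=(u^TJu)^{1/2}$.

## 3 Main results

### 3.1 Existence of the limiting Fisher information

Let $I_L(\sigma)={\rm cov}(S_n)$ be the Fisher information of the observed window.

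**Proposition 1.** *For every $\sigma>0$, the limit $I(\sigma)=\lim_{L\to\infty}I_L(\sigma)/n$ exists and satisfies $0\prec I(\sigma)\preceq J$. It is nonincreasing in $\sigma$ in the semidefinite order. Moreover, $S_n/\sqrt n\Rightarrow\mathcal N(0,I(\sigma))$.*

The proof is in Appendix A. We abbreviate $I=I(\sigma)$ and define the *fraction of missing information* as
$$
\kappa^*=1-\lambda_{\min}(J^{-1/2}IJ^{-1/2})\in[0,1).
$$
By monotonicity, the left limit $I(\sigma-)$ exists. Put
$$
\Delta(\sigma)=\|I(\sigma-)-I(\sigma)\|_{\rm op},\qquad \mathcal D=\{\sigma:\Delta(\sigma)>0\}.
$$
The set $\mathcal D$ depends on $\theta^*$ and is at most countable.

### 3.2 Analysis of the population updates

**Theorem 1.**

*(a) Quadratic bounds. For every $\sigma>0$ and $\eta>0$, there are $r>0$ and $n_0$ such that, for all $|\delta|\le r$ and $n\ge n_0$,*
$$
\tfrac12\delta^TI(\sigma)\delta-\eta|\delta|^2\ \le\ \tfrac1nK_n^\sigma(\theta^*+\delta)\ \le\ \tfrac12\delta^TI(\sigma-)\delta+\eta|\delta|^2. \tag{3}
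$$

*(b) Contraction. There is a set $\mathcal E\subset\mathcal D$, with finitely many points in each compact subinterval of $(0,\infty)$, such that the following holds. For every $\sigma\notin\mathcal E$, there are $\kappa<1$, $r>0$ and $n_0$ with*
$$
\|\overline M_n(\theta)-\theta^*\|_J\le\kappa\|\theta-\theta^*\|_J\qquad\text{for all }\theta\in\mathbb B(r),\ n\ge n_0 .
$$
*If $\sigma\notin\mathcal D$, then any $\kappa\in(\kappa^*,1)$ is admissible.*

Thus our argument can fail only where the Fisher information has a sufficiently large jump. If $\sigma$ is such a point, then adding any sufficiently small positive amount of Gaussian noise to the data moves the noise level out of $\mathcal E$.

### 3.3 Sample-based results

We compare the sample iterates with the point
$$
\widetilde\theta_n=\theta^*+I^{-1}S_n/n .
$$
By Proposition 1, $\sqrt n(\widetilde\theta_n-\theta^*)\Rightarrow\mathcal N(0,I^{-1})$.

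**Theorem 2.**

*(a) Geometric convergence. Let $\sigma\notin\mathcal E$. There are $\kappa<1$, $r>0$ and random variables $e_n=O_P(n^{-1/2})$ such that, with probability tending to one,*
$$
\|\theta^t-\widetilde\theta_n\|_J\le\kappa^t\|\theta^0-\widetilde\theta_n\|_J+e_n \tag{4}
$$
*simultaneously for all $\theta^0\in\mathbb B(r)$ and all $t\ge0$.*

*(b) Efficiency. If $\sigma\notin\mathcal D$, then any $\kappa\in(\kappa^*,1)$ is admissible and $e_n=o_P(n^{-1/2})$. Consequently, whenever $\sqrt n\,\kappa^{t_n}\to0$,*
$$
\sqrt n(\theta^{t_n}-\theta^*)\Rightarrow\mathcal N(0,I^{-1}).
$$

The initialization may depend on the data, and every iteration uses the same sample. The limiting covariance is the Cramér-Rao bound.

Theorem 2 also describes the landscape. A stationary point of $\ell_n$ is a fixed point of $M_n$, so every stationary point in $\mathbb B(r)$ lies within $e_n$ of $\widetilde\theta_n$. The same holds for a maximizer of $\ell_n$ over $\mathbb B(r)$, because EM strictly increases the likelihood unless it is at a fixed point. For $\sigma\notin\mathcal D$, these points are therefore much closer to one another than the statistical error.

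## 4 Concrete results for the hidden Potts model

The standard prior for image segmentation is the planar Potts model. Here $D=2$ and
$$
U_v(z)=\mathbf 1\{z_v=z_{v+e_1}\}+\mathbf 1\{z_v=z_{v+e_2}\}.
$$
Its critical point is $\beta_c(s)=\log(1+\sqrt s)$ [4].

**Corollary 1.** *Let $s\ge2$ and $0<\beta^*<\bar\beta<\beta_c(s)$, take $\Omega_\beta=[0,\bar\beta]$, and let the true means be distinct. Then Theorems 1 and 2 apply. In particular, for $\sigma\notin\mathcal E$ there is a constant $C$ such that $\lceil C\log n\rceil$ EM iterations turn any consistent estimator into one with error $O_P(n^{-1/2})$. For $\sigma\notin\mathcal D$, the resulting estimator is asymptotically normal with covariance $I^{-1}/n$.*

**Remarks.** A consistent initialization, up to relabeling, is easy to obtain. First fit an equal-weight Gaussian mixture to the empirical distribution of the $X_v$ by minimum distance. For neighboring sites $u,v$, the Potts symmetry gives
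$$
\mathbb E|X_u-X_v|^2=2d\sigma^2+\frac{\pi_{\beta^*}(Z_u\ne Z_v)}{s(s-1)}\sum_{i\ne j}|\mu^*_i-\mu^*_j|^2 .
$$
The probability on the right is strictly decreasing in $\beta^*$, so the empirical version of this identity estimates $\beta^*$.

This example also shows why forgetting cannot be taken for granted. Data that exclude all but two labels leave a two-state model, which is ordered once $\beta>\beta_c(2)$. For $s\ge3$, Corollary 1 includes the whole interval $\beta_c(2)<\beta^*<\beta_c(s)$.

## 5 Proofs

### 5.1 Blocks and block scores

We need two consequences of (1), proved in Appendix B. Both concern the hidden field alone.

**Lemma 1.** *The following hold uniformly over $\beta\in\Omega_\beta$.*

*(a) For regular $G$ and any $z_G$, the function $\log\pi_\beta(z_G)$ is twice continuously differentiable in $\beta$. Its gradient and Hessian have norm at most $C|G|$. The matrix $J_0$ is continuous, and $-\nabla^2\log\pi_\beta(z_\Lambda)=nJ_0(\beta)+O(n/L)$ uniformly in $z_\Lambda$.*

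*(b) Let $F_1,\dots,F_N$ be bounded by one and depend on the labels in disjoint regular cubes of side $l$. Their sum $F$ satisfies $\log\mathbb E_\beta e^{t(F-\mathbb E_\beta F)}\le Cl^{4D}Nt^2$ for all real $t$.*

Let $k$ be a multiple of $a$, and put $k'=k+2a\lceil\sqrt k\rceil$. Place in $\Lambda$ a grid of $N=\lfloor L/k'\rfloor^D$ disjoint regular cubes of side $k'$, called *blocks*. Let $\Lambda_0$ be the set of leftover sites. The *frame* of a block $b$ is its outer layer of cells, and its *core* is the concentric cube of side $k$. Write $\xi_b$ for the labels on the frame, and $G$ for the union of $\Lambda_0$ and all the frames.

By the Markov property, the vectors $X_b$ are independent given $Z_G$. The conditional density of $X_b$ depends only on $\xi_b$, and we denote it by $F^\sigma_{\theta,\xi_b}$. It is a finite Gaussian mixture whose weights are positive and smooth in $\beta$.

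Throughout, $\alpha_k$ denotes a quantity that tends to zero as $k\to\infty$ and does not depend on $n$ or $\delta$. It may change from line to line. Constants in $O_k(\cdot)$ may depend on $k$. Statements involving blocks are asserted for $n\ge n_0(k)$. For instance, $|G|\le\alpha_kn$ and $N\le\alpha_kn$.

Let $\psi_b$ be the score at $\theta^*$ of the marginal law of the observations in the core of $b$. It has mean zero and covariance $I_k$. Define
$$
\psi_b^\circ=\psi_b-\mathbb E[\psi_b\mid\xi_b],\qquad\Psi=\sum_b\psi_b,\qquad\Psi^\circ=\sum_b\psi_b^\circ .
$$

**Lemma 2.** *At every noise level:*

*(a) $\mathbb E|S_n-\Psi|^2\le\alpha_kn$ and $\mathbb E|\Psi-\Psi^\circ|^2\le\alpha_kn$.*

*(b) For small $\delta$, the function $A(\delta)=\log\mathbb E_{\theta^*+\delta}\,e^{-\langle\delta,\Psi\rangle}$ satisfies*
$$
\big|A(\delta)+\tfrac n2\delta^TI\delta\big|\le\big(\alpha_k+O_k(|\delta|)\big)n|\delta|^2 .
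$$

This lemma is proved together with Proposition 1 in Appendix A.

### 5.2 Proof of Theorem 1(a)

The variational formula for relative entropy gives
$$
K_n^\sigma(\theta^*+\delta)\ge-\mathbb E\langle\delta,\Psi\rangle-A(\delta)=-A(\delta).
$$
The lower bound in (3) follows from Lemma 2(b), by choosing first $k$ and then $r$.

The upper bound rests on the following construction.

**Lemma 3.** *Let $0<\tau<\tau'$. For each $k$ there is $r_k>0$, independent of $n$, and a family of densities $\{q_\delta:|\delta|\le r_k\}$ with $q_0=p^{\tau'}_{\theta^*}$, such that for all $|\delta|\le r_k$:*

*(i) ${\rm KL}(q_\delta\,\|\,p^{\tau'}_{\theta^*+\delta})\le\frac n2\delta^TI(\tau)\delta+\alpha_kn|\delta|^2$;*

*(ii) $\int q_\delta\,|\nabla_\delta\log q_\delta|^2\le\alpha_kn$;*

*(iii) ${\rm var}_{q_\delta}(f)\le C_0\int q_\delta|\nabla f|^2$ for all smooth $f$.*

*The constant $C_0$ does not depend on $k$, $n$ or $\delta$, and is bounded when $\tau'$ ranges over a compact subset of $(0,\infty)$.*

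We first use the lemma to finish the proof. Fix $\tau<\tau'<\sigma$, and put $\varepsilon=\sigma^2-\tau'^2$. For $t\in[0,1]$, define
$$
\rho_t=q_{(1-t)\delta}*\mathcal N(0,t\varepsilon\,{\rm Id}),\qquad \nu_t=p^{\tau'}_{\theta^*+\delta}*\mathcal N(0,t\varepsilon\,{\rm Id}),\qquad f_t=\log(\rho_t/\nu_t).
$$
Then $\rho_1=p^\sigma_{\theta^*}$ and $\nu_1=p^\sigma_{\theta^*+\delta}$. The density $\nu_t$ solves the heat equation with diffusivity $\varepsilon/2$. The density $\rho_t$ solves the same equation with a source term $\rho_t\chi_t$, where $\chi_t$ is a conditional expectation of the score of $t\mapsto q_{(1-t)\delta}$. Thus $\chi_t$ is centered, and (ii) gives $\int\rho_t\chi_t^2\le\alpha_kn|\delta|^2$. By (iii) and tensorization, $\rho_t$ has Poincaré constant at most $C_0+\varepsilon$.

Write $\mathcal I_t=\int\rho_t|\nabla f_t|^2$. Integration by parts, followed by the Cauchy-Schwarz and Poincaré inequalities, yields
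$$
\begin{aligned}
\frac{d}{dt}{\rm KL}(\rho_t\|\nu_t)&=-\frac\varepsilon2\mathcal I_t+\int\rho_t\chi_tf_t\\
&\le-\frac\varepsilon2\mathcal I_t+\sqrt{(C_0+\varepsilon)\,\mathcal I_t\,\alpha_kn|\delta|^2}\ \le\ \frac{C_0+\varepsilon}{2\varepsilon}\,\alpha_kn|\delta|^2 .
\end{aligned}\tag{5}
$$
These operations are justified by the construction below. For fixed $n$, each density is within constant factors of a finite Gaussian mixture, and its derivatives are bounded by polynomials times that mixture.

Since $C_0$ and $\varepsilon$ do not depend on $k$, integrating (5) and applying (i) gives
$$
K_n^\sigma(\theta^*+\delta)\le\tfrac n2\delta^TI(\tau)\delta+\alpha_kn|\delta|^2\qquad\text{for }|\delta|\le r_k .
$$
Choose $\tau$ close to $\sigma$ and then $k$ large. This proves (3). ∎

### 5.3 Proof of Lemma 3

Let $Y$ denote the observations at noise level $\tau$. Let $Y'$ denote those at level $\tau'$, obtained from $Y$ by adding independent noise. Write $F_\xi$ and $F'_\xi$ for the corresponding block densities at $\theta^*$. In this proof, $S_n$, $\psi_b$ and $\Psi$ refer to $Y$.

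#### 5.3.1 Construction of the family

Let $T_b=\nabla_\theta\log F^\tau_{\theta,\xi_b}(Y_b)|_{\theta^*}$, and define
$$
h_b=h(\xi_b,Y_b):=T_b-\psi_b^\circ .
$$
Then $\mathbb E[h_b\mid\xi_b]=0$. The score of $(Z_G,Y)$ is $\sum_bT_b+T_G$, where $T_G$ is the score of $(Z_G,Y_{\Lambda_0})$. By Lemma 1(a), $\mathbb E|T_G|^2\le C|G|$. The conditional expectation of $\sum_bT_b+T_G$ given $Y$ is $S_n$, so
$$
\mathbb E\Big[\sum_bh_b\,\Big|\,Y\Big]=S_n-\Psi+\mathbb E[\Psi-\Psi^\circ-T_G\mid Y].
$$
Lemma 2(a) now shows that this direction is nearly invisible in the data:
$$
\mathbb E\,\Big|\mathbb E\Big[\sum_bh_b\,\Big|\,Y\Big]\Big|^2\le\alpha_kn. \tag{6}
$$

Let $h'(\xi_b,Y_b')=\mathbb E[h_b\mid\xi_b,Y_b']$. By density in $L^2$, we can choose a vector-valued function $g(\xi,y)$, smooth and compactly supported in $y$, such that
$$
\int g(\xi,y)F'_\xi(y)\,dy=0\ \text{ for every }\xi,\qquad\mathbb E\big|g(\xi_b,Y_b')-h'(\xi_b,Y_b')\big|^2\le1. \tag{7}
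$$
This choice depends on $k$ but not on $n$. Put $\gamma_\xi=g(\xi,\cdot)F'_\xi$.

Let $\varphi_{z_b}$ be the Gaussian density of $Y_b'$ given $Z_b=z_b$. To define $q_\delta$, draw $Z\sim\pi_{\beta^*}$. Given $Z$, draw the blocks independently with densities
$$
\varphi_{Z_b}+\langle\delta,\gamma_{\xi_b}\rangle, \tag{8}
$$
and draw the observations in $\Lambda_0$ as in the true model at level $\tau'$. Each $\gamma_\xi$ has compact support and integral zero. Hence for small $r_k$, expression (8) is a probability density between $\frac12\varphi_{Z_b}$ and $2\varphi_{Z_b}$. Given only $Z_G$, the blocks are independent with densities $F'_{\xi_b}(1+\langle\delta,g\rangle)$.

#### 5.3.2 Proof of (i)

Revealing $Z_G$ can only increase the divergence. The chain rule and Lemma 1(a) therefore give
$$
{\rm KL}(q_\delta\|p^{\tau'}_{\theta^*+\delta})\le C|G||\delta|^2+N\,\mathbb E\,{\rm KL}\big(F'_{\xi_b}(1+\langle\delta,g\rangle)\,\big\|\,F^{\tau'}_{\theta^*+\delta,\xi_b}\big).
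$$
The block score at level $\tau'$ is $T_b'=\mathbb E[T_b\mid\xi_b,Y_b']$. By Taylor expansion, the expected divergence on the right equals
$$
\tfrac12\mathbb E\langle\delta,T_b'-g\rangle^2+O_k(|\delta|^3).
$$
Since $T_b'-h'=\mathbb E[\psi_b^\circ\mid\xi_b,Y_b']$, Jensen's inequality and (7) imply
$$
\big(\mathbb E\langle\delta,T_b'-g\rangle^2\big)^{1/2}\le\big(\delta^TI_k(\tau)\delta\big)^{1/2}+|\delta| .
$$
Finally, $N\le n/k^D$ and $I_k(\tau)/k^D\to I(\tau)$. Claim (i) follows after decreasing $r_k$.

#### 5.3.3 Proof of (ii)

The bound (6) is available only under the true model. We transfer it to $q_\delta$ by simulating $q_\delta$ from $Y$.

The finitely many densities $F_\xi$ are linearly independent, because their marginals on the frame are Gaussians with a common covariance and distinct means. They are real analytic, so they remain linearly independent on the unit ball. Taking the dual basis in $L^2$ of that ball, we obtain bounded, compactly supported functions $\zeta_\xi$ with $\int\zeta_\xi F_{\xi'}=\mathbf 1\{\xi=\xi'\}$.

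Let $\Gamma_0(y,y')$ be the Gaussian kernel that takes a block from level $\tau$ to level $\tau'$. Define
$$
\Gamma_\delta(y,y')=\Gamma_0(y,y')+\sum_\xi\zeta_\xi(y)\,\langle\delta,\gamma_\xi(y')\rangle .
$$
The correction has compact support in $(y,y')$ and integrates to zero in $y'$. Thus $\Gamma_\delta$ is a Markov kernel when $r_k$ is small. It maps $F_\xi$ to $F'_\xi(1+\langle\delta,g\rangle)$ for every $\xi$.

Now draw $(Z_G,Y)$ from the true model. Pass each block independently through $\Gamma_\delta$, add Gaussian noise on $\Lambda_0$, and call the result $Y^\delta$. Then $(Z_G,Y^\delta)$ has the joint law used to define $q_\delta$, and $Z_G\to Y\to Y^\delta$ is a Markov chain. By (6) and Jensen's inequality,
$$
\mathbb E\,\Big|\mathbb E\Big[\sum_bh_b\,\Big|\,Y^\delta\Big]\Big|^2\le\alpha_kn. \tag{9}
$$

The score of $q_\delta$ is $\mathbb E[\sum_bg_b^\delta\mid Y^\delta]$, where $g_b^\delta=g/(1+\langle\delta,g\rangle)$ is evaluated at $(\xi_b,Y_b^\delta)$. Bayes' rule gives
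$$
h_b^\delta:=\mathbb E[h_b\mid Z_G,Y^\delta]=\frac{\int h(\xi_b,y)F_{\xi_b}(y)\Gamma_\delta(y,Y_b^\delta)\,dy}{F'_{\xi_b}(Y_b^\delta)\,(1+\langle\delta,g\rangle)}=\frac{h'+O_k(|\delta|)}{1+\langle\delta,g\rangle}.
$$
The error term is uniform, because each ratio $\gamma_{\xi'}/F'_\xi$ is bounded.

Given $Z_G$, the differences $g_b^\delta-h_b^\delta$ are independent and centered. By (7), each has second moment at most $2$ when $r_k$ is small. Hence the score of $q_\delta$ is within $\sqrt{2N}$, in $L^2$, of
$$
\mathbb E\Big[\sum_bh_b^\delta\,\Big|\,Y^\delta\Big]=\mathbb E\Big[\sum_bh_b\,\Big|\,Y^\delta\Big].
$$
Together with (9), this proves (ii).

#### 5.3.4 Proof of (iii)

We use the representation (8). Each block density is within a factor of two of a Gaussian density, so its Poincaré constant is at most $4\tau'^2$. Tensorization gives
$$
\mathbb E\,{\rm var}(f\mid Z)\le4\tau'^2\int q_\delta|\nabla f|^2 .
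$$

It remains to bound the variance of $\bar f(z)=\mathbb E[f\mid Z=z]$. Fix $z$ and a site $v$ in a block $b$. Let $f_b$ be $f$ averaged over all observations outside $b$, given $Z=z$. This function does not depend on $z_b$. If $\tilde z=z^{v\to j}$ has frame labels $\tilde\xi_b$, then
$$
\bar f(\tilde z)-\bar f(z)=\int f_b\,(\varphi_{\tilde z_b}-\varphi_{z_b})+\int f_b\,\langle\delta,\gamma_{\tilde\xi_b}-\gamma_{\xi_b}\rangle .
$$

The two Gaussian densities differ only at $v$. Cauchy-Schwarz and the Gaussian Poincaré inequality in that coordinate bound the square of the first integral by
$$
\tau'^2\max_{i,j}e^{|\mu_i^*-\mu_j^*|^2/\tau'^2}\int\varphi_{z_b}|\nabla_vf_b|^2 .
$$
The same inequalities on the whole block bound the square of the second integral by $O_k(|\delta|^2)\int\varphi_{z_b}|\nabla f_b|^2$. Sites in $\Lambda_0$ contribute only terms of the first kind.

Replace $\varphi_{z_b}$ by twice the density (8), apply Jensen's inequality to $\nabla f_b$, and sum over $v$. Inequality (2) gives
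$$
{\rm var}\,\bar f(Z)\le\big(C+O_k(|\delta|^2)\big)\int q_\delta|\nabla f|^2,
$$
where $C$ does not depend on $k$. Decrease $r_k$ until the second term in parentheses is at most one. ∎

### 5.4 Proof of Theorem 1(b)

Define the remainder
$$
R_n(\delta)=\ell_n(\theta^*+\delta)-\ell_n(\theta^*)-\tfrac1n\langle\delta,S_n\rangle+\tfrac12\delta^TI\delta .
$$
For $\theta=\theta^*+\delta$, we have
$$
\nabla\ell_n(\theta)=-I(\theta-\widetilde\theta_n)+\nabla R_n(\delta). \tag{10}
$$

By Lemma 1(a), every function $\theta\mapsto\frac1n\log p_\theta^\sigma(z_\Lambda,X)$ has Hessian at least $-C_1{\rm Id}$. The log-sum-exp of convex functions is convex, so
$$
R_n(\delta)+\tfrac12C_1|\delta|^2\quad\text{is convex.} \tag{11}
$$
This property lets us pass from values to gradients without estimating posterior covariances. The next two lemmas are proved in Appendix C.

**Lemma 4.** *There are $c_0,c_1$, depending only on the dimension, with the following property. Suppose that $R$ is differentiable and $R+\frac12C_1|\cdot|^2$ is convex on the ball of radius $c_0h$ around $x$. Suppose also that $|R|\le9h^2$ at those points of this ball whose coordinates are integer multiples of $h$. Then $|\nabla R(x)|\le c_1(1+C_1)h$.*

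**Lemma 5.** *For every $\eta>0$ there is $r'>0$ such that the following holds with probability tending to one. Whenever $\theta\in\mathbb B(r')$ and $|\nabla\ell_n(\theta)|\le r'$, we have, for every $\theta^\circ$,*
$$
\|M_n(\theta)-\theta^\circ\|_J\le(\kappa^*+\eta)\|\theta-\theta^\circ\|_J+C\,\big|\nabla\ell_n(\theta)+I(\theta-\theta^\circ)\big| .
$$
*For large $n$, the same holds with $\overline M_n$ and $\mathbb E\ell_n$ in place of $M_n$ and $\ell_n$. The constant $C$ is independent of $\eta$ and locally bounded in $\sigma$.*

Put $\omega=\sqrt{\Delta(\sigma)+\eta}$, and suppose that $c_0\omega\le1/2$. By (3), $|\mathbb ER_n(\delta)|\le\omega^2|\delta|^2$ on a fixed ball. Lemma 4 with $h=\omega|\delta|$ gives $|\nabla\mathbb ER_n(\delta)|\le C\omega|\delta|$ on a smaller fixed ball. Take expectations in (10) and apply Lemma 5 with $\theta^\circ=\theta^*$. For small $r$, this yields the desired inequality with
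$$
\kappa=\kappa^*+\eta+C_2\omega, \tag{12}
$$
where $C_2$ is independent of $\eta$ and locally bounded in $\sigma$. We take $C_2$ large enough to serve in Section 5.5 as well.

Define $\mathcal E$ to be the set of $\sigma$ for which
$$
\sqrt{\Delta(\sigma)}\ge\min\Big\{\frac1{2c_0},\ \frac{1-\kappa^*}{C_2}\Big\}.
$$
Outside $\mathcal E$, a small $\eta$ gives $c_0\omega\le1/2$ and $\kappa<1$. If $\Delta(\sigma)=0$, then $\kappa$ can be made arbitrarily close to $\kappa^*$.

On a compact interval of noise levels, the threshold defining $\mathcal E$ is bounded away from zero, since $I$ is positive definite and monotone. The traces of the jumps of $I$ have a finite sum on that interval. Hence only finitely many jumps reach the threshold. ∎

### 5.5 Proof of Theorem 2

#### 5.5.1 Deviations at a fixed parameter

We claim that for every $\eta>0$ there are $r$ and $C_\eta$ such that, for large $n$,
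$$
\mathbb P\big(|R_n(\delta)|>(\Delta(\sigma)+\eta)|\delta|^2\big)\le\frac{C_\eta}{n|\delta|^2}\qquad\text{for }0<|\delta|\le r. \tag{13}
$$
Write $m=n|\delta|^2$, and let $f^\sigma=\log(p^\sigma_{\theta^*}/p^\sigma_{\theta^*+\delta})$. Then
$$
nR_n(\delta)=-f^\sigma(X)-\langle\delta,S_n\rangle+\tfrac n2\delta^TI\delta .
$$
Both $\langle\delta,S_n\rangle$ and $\langle\delta,\Psi\rangle$ are centered with variance $O(m)$. Each is therefore at most $\eta m$ in absolute value, except with probability $C_\eta/m$.

*Upper bound.* The variable
$$
\Xi=f^\sigma(X)+\langle\delta,\Psi\rangle+A(\delta) \tag{14}
$$
satisfies $\mathbb Ee^{-\Xi}=1$, so $\Xi\ge-\eta m$ except with probability $e^{-\eta m}$. Take $k$ large and $r$ small in Lemma 2(b). Outside the exceptional events, we obtain $nR_n(\delta)\le4\eta m$.

*Lower bound.* Choose $\sigma_0<\sigma$ such that $\|I(\sigma_0-)-I(\sigma-)\|_{\rm op}\le\eta$. Theorem 1(a) at level $\sigma_0$ gives, for small $r$,
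$$
K_n^{\sigma_0}(\theta^*+\delta)\le\tfrac n2\delta^TI(\sigma-)\delta+2\eta m .
$$
The identity in (5), without the source term, gives
$$
K_n^{\sigma_0}(\theta^*+\delta)-K_n^\sigma(\theta^*+\delta)=\int_{\sigma_0}^\sigma\tau\Big(\int p_{\theta^*}^\tau|\nabla f^\tau|^2\Big)d\tau .
$$
Hence there is a level $\tau\in[\sigma_0,\sigma]$, depending on $n$ and $\delta$, at which the inner integral is at most $C_\eta m$.

Let $Y$ be the observations at this level, coupled so that $X$ is $Y$ plus independent noise. Lemma 3(iii), applied to the unperturbed density, gives ${\rm var}\,f^\tau(Y)\le C_\eta m$. Data processing gives $\mathbb Ef^\tau(Y)\le K_n^{\sigma_0}(\theta^*+\delta)$. A change of measure gives
$$
\mathbb E\,e^{f^\sigma(X)-f^\tau(Y)}=\mathbb E_{\theta^*+\delta}\,e^{f^\sigma(X)}=1 .
$$
By the Chebyshev and Markov inequalities,
$$
f^\sigma(X)\le\tfrac n2\delta^TI(\sigma-)\delta+4\eta m
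$$
except with probability $C_\eta/m$. Thus $nR_n(\delta)\ge-(\Delta(\sigma)+5\eta)m$ outside the exceptional events. Rescaling $\eta$ proves (13).

#### 5.5.2 The scale $n^{-1/2}$

Suppose that $\Delta(\sigma)=0$. We claim that
$$
nR_n(u/\sqrt n)\to0\quad\text{in probability, for every fixed }u. \tag{15}
$$
Take $\delta=u/\sqrt n$ in (14). Theorem 1(a) and Lemma 2(b) give, for large $n$,
$$
\mathbb E\big[e^{-\Xi}-1+\Xi\big]=K_n^\sigma(\theta^*+\delta)+A(\delta)\le\alpha_k|u|^2 .
$$
The integrand is nonnegative, and is bounded away from zero outside any neighborhood of $\Xi=0$. So $\Xi$ tends to zero in probability as $n\to\infty$ and then $k\to\infty$. Moreover,
$$
nR_n(\delta)=-\Xi+\langle\delta,\Psi-S_n\rangle+\big(A(\delta)+\tfrac n2\delta^TI\delta\big),
$$
and Lemma 2 shows that the last two terms vanish in the same limit. This proves (15).

#### 5.5.3 Uniform control and iteration

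Let $\sigma\notin\mathcal E$, and choose $\eta$ and $\omega$ as in Section 5.4. Fix a large number $T$. Consider the shells $\lambda\le|\delta|\le2\lambda$, where $\lambda=2^jT/\sqrt n$ and $j\ge0$.

On each shell we apply Lemma 4 with $h=\omega\lambda$. The grid points involved have norm between $\lambda/2$ and $3\lambda$, and their number does not depend on $\lambda$ or $n$. By (13), the hypothesis of Lemma 4 fails at one of these points with probability at most $C_\eta/(n\lambda^2)$. Summing over $j$ and decreasing $r$, we find that
$$
|\nabla R_n(\delta)|\le C\omega|\delta|\qquad\text{whenever }T/\sqrt n\le|\delta|\le r, \tag{16}
$$
with probability at least $1-C_\eta/T^2$. We also have $|\widetilde\theta_n-\theta^*|\le T/(2\sqrt n)$ with probability at least $1-C/T^2$. On that event, $|\delta|\le2|\theta^*+\delta-\widetilde\theta_n|$ throughout the range of (16).

It remains to treat the ball $|\delta|\le T/\sqrt n$. The gradient norm of a differentiable convex function on a ball is maximized on the boundary, because directional derivatives increase along rays. Hence (11) and (16) give $|\nabla R_n|\le CT/\sqrt n$ on this ball. If $\Delta(\sigma)=0$, we instead use (15) and Lemma 4, with $h$ an arbitrarily small multiple of $n^{-1/2}$. This shows that the supremum of $|\nabla R_n|$ on the ball is $o_P(n^{-1/2})$.

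Since $T$ is arbitrary and $r$ does not depend on it, the quantity
$$
\epsilon_n=\sup_{\theta\in\mathbb B(r)}\Big(|\nabla R_n(\theta-\theta^*)|-2C\omega|\theta-\widetilde\theta_n|\Big)_+
$$
is $O_P(n^{-1/2})$. It is $o_P(n^{-1/2})$ if $\sigma\notin\mathcal D$.

By (10), Lemma 5 applies throughout $\mathbb B(r)$ once $r$ is small. With probability tending to one, we obtain
$$
\|M_n(\theta)-\widetilde\theta_n\|_J\le\kappa\|\theta-\widetilde\theta_n\|_J+C\epsilon_n\qquad\text{for all }\theta\in\mathbb B(r),
$$
with $\kappa$ as in (12). Since $\widetilde\theta_n\to\theta^*$ and $\epsilon_n\to0$ in probability, iterates started in a smaller fixed ball never leave $\mathbb B(r)$. Iteration gives (4) on that ball, with $e_n=C\epsilon_n/(1-\kappa)$. The limit law follows from Proposition 1. ∎

### 5.6 Proof of Corollary 1

For $0\le\beta<\beta_c(s)$, connection probabilities in the associated random-cluster model decay exponentially [4]. This implies weak mixing of the planar Potts model [1]. In two dimensions, weak mixing implies (1) for unions of sufficiently large square cells [18].

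The latter property follows from a finite-size condition, and so holds uniformly on a neighborhood of each such $\beta$ [17]. Cover $[0,\bar\beta]$ by finitely many of these neighborhoods, and let $a$ be a common multiple of their cell sizes. This verifies (1).

To check that $J_0>0$, condition on all labels outside $2\mathbb Z^2$. The remaining labels are independent. Each contributes a fixed positive amount to the conditional variance of the energy whenever its four neighbors agree, and that event has probability bounded below. The variance of the energy therefore grows at least linearly in the volume. The remaining assertions follow from Theorem 2. ∎

## 6 Discussion

We have shown that the favorable landscape identified in [27] occurs for strongly mixing hidden fields in every dimension, apart from a locally finite set of noise levels. The proof uses mixing only for the hidden field. Monotonicity of information in the noise level takes over the role played by posterior forgetting on a chain.

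The results have three limitations.

- We do not know whether the exceptional sets can be removed. Our constants are not explicit, and unlike [27] we do not track the dependence on $d$.
- We count iterations of exact EM, but do not bound the cost of an iteration. Mean-field approximations to the E-step are not covered.
- Ordered phases are excluded, since the conversion of Fisher information into divergence uses a Poincaré inequality.

## Appendix A: Proofs of Proposition 1 and Lemma 2

The score $\psi_b$ is a conditional expectation of a complete-data score. By Lemma 1(a), $|\psi_b|\le C\sum_v(1+|X_v|)$, with the sum over the core. The core is at distance of order $\sqrt k$ from the frame. Hence (1) gives, uniformly in $\xi_b$ and in $\theta$ near $\theta^*$,
$$
\big|\mathbb E_\theta[\psi_b\mid\xi_b]-\mathbb E_\theta\psi_b\big|+\big\|{\rm cov}_\theta(\psi_b\mid\xi_b)-{\rm cov}_\theta(\psi_b)\big\|\le Ce^{-c\sqrt k}. \tag{17}
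$$
Here and below, polynomial factors in $k$ are absorbed by decreasing $c$.

**Existence of the limit, and Lemma 2(a).** Lemma 1(b) and (17) give $\mathbb E|\Psi-\Psi^\circ|^2\le CNe^{-c\sqrt k}$. Conditional independence given $Z_G$ then yields
$$
{\rm cov}(\Psi)\preceq NI_k+CNe^{-c\sqrt k}\,{\rm Id}.
$$
The conditional expectation of $S_n$ given the observations in the core of $b$ is $\psi_b$. Therefore ${\rm cov}(S_n,\Psi)=NI_k$, and
$$
0\preceq{\rm cov}(S_n-\Psi)\preceq I_L-NI_k+CNe^{-c\sqrt k}\,{\rm Id}. \tag{18}
$$
For each unit vector $u$, it follows that
$$
\liminf_{L\to\infty}\frac{u^TI_Lu}{L^D}\ge\frac{u^TI_ku}{k'^D}-Ce^{-c\sqrt k}.
$$
Since $k'/k\to1$, taking the upper limit in $k$ shows that $u^TI_Lu/L^D$ has a limit. The complete-data information is $nJ+o(n)$, so this limit is at most $u^TJu$. Polarization gives the matrix limit $I\preceq J$, and (18) proves Lemma 2(a). Adding independent noise cannot increase Fisher information, which gives monotonicity.

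**Normality.** Given $Z_G$, the $\psi_b^\circ$ are independent and centered. Their fourth moments are bounded for fixed $k$, and their covariances are within $Ce^{-c\sqrt k}$ of $I_k$. Hence the conditional characteristic function of $\Psi^\circ/\sqrt n$ converges to that of $\mathcal N(0,I)$ as $n\to\infty$ and then $k\to\infty$. Lemma 2(a) transfers the limit to $S_n/\sqrt n$.

**Positive definiteness.** Suppose that $u^TIu=0$, where $u=(u_\beta,u_1,\dots,u_s)$. Let $f$ be a bounded function of the observations in a fixed regular cube. Sum $f$ over order $n$ disjoint regular translates in $\Lambda$. By conditional independence and Lemma 1(b), the sum has variance $O(n)$. Its covariance with $\langle u,S_n\rangle$ is the number of translates times $\partial_u\mathbb E_\theta f|_{\theta^*}$. Cauchy-Schwarz shows that this derivative is zero.

Thus every finite-dimensional density of the observations has zero derivative in the direction $u$. At a single site, this says that
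$$
\sum_j\Big(\partial_uw_j+w_j\sigma^{-2}\langle u_j,x-\mu_j^*\rangle\Big)e^{-|x-\mu_j^*|^2/(2\sigma^2)}=0\qquad\text{for all }x .
$$
Exponentials with distinct linear exponents are linearly independent over the polynomials, so every $u_j$ vanishes. Linear independence of the product Gaussian densities then gives $\partial_{u_\beta}\pi_\beta(z_\Lambda)=0$ at $\beta^*$, for all $\Lambda$ and $z_\Lambda$. The Fisher information of $Z_\Lambda$ in this direction is therefore zero. By Lemma 1(a), $u_\beta^TJ_0(\beta^*)u_\beta=0$, and so $u=0$.

**Proof of Lemma 2(b).** Let $\theta=\theta^*+\delta$. Differentiating the law of the core gives
$$
\mathbb E_\theta\psi_b=I_k\delta+O_k(|\delta|^2),\qquad{\rm cov}_\theta(\psi_b)=I_k+O_k(|\delta|).
$$
Put $d_b=\mathbb E_\theta[\psi_b\mid\xi_b]-\mathbb E_\theta\psi_b$. Since $\psi_b$ has Gaussian tails, a cumulant expansion and (17) give
$$
\log\mathbb E_\theta\big[e^{-\langle\delta,\psi_b\rangle}\mid\xi_b\big]=-\tfrac12\delta^TI_k\delta-\langle\delta,d_b\rangle+O(e^{-c\sqrt k}|\delta|^2)+O_k(|\delta|^3),
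$$
uniformly in $\xi_b$. By Jensen's inequality, Lemma 1(b) and (17),
$$
0\le\log\mathbb E_\theta\,e^{-\sum_b\langle\delta,d_b\rangle}\le CNe^{-c\sqrt k}|\delta|^2 .
$$
Multiply the conditional expectations over the blocks and average over $Z_G$. The claim follows because $\|NI_k-nI\|\le\alpha_kn$. ∎

## Appendix B: Mixing related results

**Proof of Lemma 1(a).** Work first in a finite regular volume containing $G$. The gradient and Hessian of the log probability of $z_G$ are
$$
\sum_u\big(\mathbb E[U_u\mid z_G]-\mathbb EU_u\big)\qquad\text{and}\qquad\sum_{u,v}\big({\rm cov}(U_u,U_v\mid z_G)-{\rm cov}(U_u,U_v)\big).
$$
Conditioning on the cells that support $U_u$ and applying (1) bounds both covariances by $Ce^{-c|u-v|}$. Changing the labels in $G$ one at a time shows that conditioning on $z_G$ alters the joint law of $(U_u,U_v)$ by at most $Ce^{-c\,{\rm dist}(\{u,v\},G)}$ in total variation.

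After decreasing $c$, the terms of the two series are therefore bounded by
$$
Ce^{-c\,{\rm dist}(u,G)}\qquad\text{and}\qquad Ce^{-c|u-v|-c\,{\rm dist}(u,G)} .
$$
Both bounds sum to $O(|G|)$. By (1), each term converges uniformly in $\beta$ as the volume grows. This proves the differentiability and the stated bounds in infinite volume, as well as the continuity of $J_0$.

When $G=\Lambda$, the conditional covariance vanishes for every $u$ such that $U_u$ is supported in $\Lambda$. Each such $u$ contributes $-J_0(\beta)$ to the Hessian. There are $n+O(L^{D-1})$ of them, and the other terms sum to $O(L^{D-1})$.

**Proof of Lemma 1(b).** Reveal the cubes $B_1,\dots,B_N$ in order. By (1) and passage to infinite volume, changing the labels in $B_i$ changes the conditional mean of a later $F_j$ by at most $Cl^{2D}e^{-c\,{\rm dist}(B_i,B_j)}$. The martingale increments of $F$ are thus bounded by $Cl^{2D}$. Hoeffding's lemma gives the claim. ∎

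## Appendix C: Technical details for Theorems 1 and 2

**Proof of Lemma 4.** Take $c_0$ to be three times the square root of the dimension. This ensures that all points used below lie in the given ball.

Every point is a convex combination of the vertices of its grid cube. Convexity therefore gives the upper bound $R\le C(1+C_1)h^2$. If $|y-x|\le h$ and $y_0$ is a nearest grid point, convexity also gives
$$
R(y)\ge2R(y_0)-R(2y_0-y)-C_1|y-y_0|^2 .
$$
Hence $|R|\le C(1+C_1)h^2$ within distance $h$ of $x$. Finally,
$$
\langle\nabla R(x),u\rangle\le R(x+u)-R(x)+\tfrac12C_1|u|^2 .
$$
Take $u$ of length $h$ in the direction of $\nabla R(x)$. ∎

**Proof of Lemma 5.** The matrix $-\nabla^2Q_n(\theta\mid\theta')$ is block diagonal. Its first block is $J_0(\beta)+O(1/L)$. Its other blocks are $\widehat w_j(\theta')\sigma^{-2}{\rm Id}$, where
$$
\widehat w_j(\theta')=\frac1n\sum_{v\in\Lambda}\mathbb P_{\theta'}(Z_v=j\mid X).
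$$

We first show that these weights are close to $w_j$. Fix $\epsilon>0$, and let $E$ be the event that some empirical label frequency differs from its mean $w_j$ by more than $\epsilon$. By Lemma 1(b), $\mathbb P(E)\le2se^{-c\epsilon^2n}$. Markov's inequality gives $\mathbb P(E\mid X)\le e^{-c\epsilon^2n/2}$ with probability tending to one.

We may also assume that $\sum_v|X_v|\le Cn$. Then Lemma 1(a) shows that the posterior at any $\theta'\in\mathbb B(r)$ has density at most $e^{Crn}$ with respect to the posterior at $\theta^*$. Consequently, if $r$ is a small multiple of $\epsilon^2$,
$$
\sup_{\theta'\in\mathbb B(r)}\max_j|\widehat w_j(\theta')-w_j|\le2\epsilon
$$
with probability tending to one. The weights are bounded, so their expectations are within $3\epsilon$ of $w_j$ for large $n$.

It follows that $Q_n(\cdot\mid\theta)$ is uniformly strongly concave on $\Omega$ for $\theta$ near $\theta^*$. Its gradient at $\theta$ is $\nabla\ell_n(\theta)$, so $|M_n(\theta)-\theta|\le C|\nabla\ell_n(\theta)|$. Under the hypotheses of the lemma, $M_n(\theta)$ lies in $\mathbb B(Cr')$, which is interior to $\Omega$ for small $r'$. The first-order condition gives
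$$
M_n(\theta)=\theta+H^{-1}\nabla\ell_n(\theta),
$$
where $H$ is the average of $-\nabla^2Q_n(\cdot\mid\theta)$ along the segment from $\theta$ to $M_n(\theta)$. Thus
$$
M_n(\theta)-\theta^\circ=({\rm Id}-H^{-1}I)(\theta-\theta^\circ)+H^{-1}\big(\nabla\ell_n(\theta)+I(\theta-\theta^\circ)\big).
$$
Taking $r'$ small makes $H$ arbitrarily close to $J$. Since $0\prec I\preceq J$, the matrix ${\rm Id}-J^{-1}I$ has operator norm $\kappa^*$ with respect to $\|\cdot\|_J$. This proves the sample statement, and the same argument applies to $\overline Q_n$. ∎
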